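# Decomposable Submodular Function Minimization with a Sublinear Number of Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many projections onto component base polytopes are needed to minimize a sum of $R$ submodular functions on $N$ elements. The accelerated coordinate descent method of Li and Milenkovic has an iteration bound that is linear in $N$. We give a randomized algorithm that replaces this factor $N$ by $N^{8/9}$, up to logarithmic factors, for every degree of parallelism and every incidence structure. In particular, $\tilde O(RN^{8/9})$ projections suffice. To our knowledge, no bound sublinear in $N$ was previously known, even for $R=2$.

## 1 Introduction

A function $F:2^{[N]}\to\mathbb R$ is submodular if $F(S)+F(T)\ge F(S\cup T)+F(S\cap T)$ for all $S,T$. In decomposable submodular function minimization (DSFM), one is given submodular functions $F_1,\dots,F_R$ and solves
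$$\min_{S\subseteq[N]}F(S),\qquad F=\sum_{r\in[R]}F_r.\tag{1}$$
The components are assumed to be simple enough that one can project onto their base polytopes, and algorithms are compared by the number of projections they use.

Projection methods for (1) were proposed by Jegelka, Bach and Sra [1], and their linear convergence was established in [2, 3]. Ene, Nguyen and Végh [4] showed that accelerated coordinate descent (ACDM) needs $O(NR\log\frac1\epsilon)$ projections. Li and Milenkovic [5] used projections in diagonally skewed norms to parallelize it. Let $S_r$ be the set of elements on which $F_r$ depends, and let $\mu_i\ge1$ count the sets $S_r$ that contain $i$. With $K$ projections per iteration, their bound is
$$O\Big(N\sqrt{\bar\theta}\,\frac RK\log\frac1\epsilon\Big),\qquad \bar\theta=1+\frac{(K-1)\|\mu\|_1}{RN}.$$

Later work exploited small supports. Axiotis et al. [6] reduced DSFM to maximum flow. Dong et al. [7] showed that $\tilde O(\|\mu\|_1)$ subgradients suffice, and each subgradient can be obtained from one projection. All of these bounds require at least $N$ oracle calls in total. For explicitly given graphs, interior point methods need only $\tilde O(\sqrt N)$ iterations [8], but they work with the list of edges, which a projection oracle does not supply.

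Here we go below $N$ for arbitrary components, with the oracle of [5]. Table 1 compares the bounds.

| | Sequential | Parallel |
|---|---|---|
| ACDM [4, 5] | $\tilde O(NR)$ | $\tilde O(N\sqrt{\bar\theta}\,R/K)$ |
| Maximum flow [6] | $\tilde O(k^2\sum_r\lvert S_r\rvert^2)$ | $\tilde O(k^2+k^2\sum_r\lvert S_r\rvert^2/K)$ |
| Cutting planes [7] | $\tilde O(\lVert\mu\rVert_1)$ | – |
| **This work** | $\tilde O(N^{8/9}R)$ | $\tilde O(N^{8/9}\sqrt{\bar\theta}\,R/K)$ |

*Table 1: Iterations needed for an $\epsilon$-optimal solution, where $k=\max_r|S_r|$. The parallel entry for [6] is obtained by batching its oracle calls.*

We save a factor $N^{1/9}$ over the main bound of [5] for all $K$. The sequential bound is the best in the table once the average support exceeds $N^{8/9}$ by a polylogarithmic factor. This covers every decomposition into a bounded number of parts, such as the three-layer decomposition for image segmentation discussed in [5]. For small supports, [6, 7] remain better. Our dependence on $1/\epsilon$ is polylogarithmic rather than logarithmic. The result concerns oracle complexity: the remaining work includes dense linear algebra and centroid computations, and we claim no improvement in running time.

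The algorithm uses the fact that a projection reveals the face on which it lands, and hence its own Jacobian. From the Jacobians of a few randomly perturbed problems, we learn a subspace of dimension $\tilde O(N^{8/9})$ that nearly contains the optimal potentials. We then use cutting planes inside this subspace and acceleration outside it, in such a way that the two costs add.

## 2 Background, Notation and Problem Formulation

Assume $F_r(\emptyset)=0$. The base polytope of $F_r$ is
$$\mathcal B_r=\{y_r\in\mathbb R^{S_r}: y_r(S)\le F_r(S)\text{ for all }S\subseteq S_r,\ y_r(S_r)=F_r(S_r)\}.$$
Put $\mathcal B=\prod_r\mathcal B_r$ and $Ay=\sum_ry_r\in\mathbb R^N$. As in [1–5], we solve
$$\min_{y\in\mathcal B}g(y),\qquad g(y)=\tfrac12\|Ay\|_2^2.\tag{2}$$
All optimal solutions $y^*$ have the same image $v^*=Ay^*$, and $\{i:v_i^*<0\}$ solves (1).

We use the following standard facts [9].

- Base polytopes are closed under translation, reflection through the origin, products, Minkowski sums, taking faces, and nonempty intersection with boxes.
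- A base maximizes $\langle c,\cdot\rangle$ if and only if all upper level sets of $c$ are tight for it.
- If a submodular function $G$ vanishes on the empty set and on the ground set, the support function of its base polytope is $\hat G(x)=\int_{\mathbb R}G(\{i:x_i>t\})\,dt$.

For a positive vector $w$, let $\|x\|_{2,w}^2=\sum_iw_ix_i^2$. A *projection* is a call to $\Pi_{\mathcal B_r,w}$, the nearest-point map in this norm. An *iteration* consists of at most $K\le R$ projections performed in parallel. All other computation is exact and is not charged.

We are given $\epsilon\in(0,1)$ and a number $M\ge1$ with $\sum_r\|y_r\|_1\le M$ on $\mathcal B$. Let $\Lambda$ be the maximum of $NRM/\epsilon$ and a large constant. The symbol $\tilde O$ hides powers of $\log\Lambda$, and *with high probability* means with probability at least $1-\Lambda^{-2}$. We write $e_i$ for a unit vector, $\operatorname{osc}(x)=\max_ix_i-\min_ix_i$, and $[z',z'']$ for the smallest box containing $z'$ and $z''$. Throughout,
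$$s=N^{1/9},\qquad h=N/s=N^{8/9}.$$

### 2.1 Skewed Norms and Sweeps

The numbers $\theta_i=1+(K-1)\mu_i/R$ have average $\bar\theta$. Let $\nu_i$ be the smallest power of two that is at least $\max\{1,\theta_i/\bar\theta\}$. Then $\sum_i\nu_i\le3N$. For $d\in\mathbb R^N_{>0}$ define
$$|z|_d^2=\|Az\|_{2,d}^2+\sum_{r}\sum_{i\in S_r}\nu_id_iz_{r,i}^2 .$$
We write $|z|$ when $d$ is the all-ones vector. A *sweep* is $\lceil\sqrt{\bar\theta}R/K\rceil$ iterations, so the method of [5] uses $\tilde O(N)$ sweeps.

The next lemma follows from the APPROX method [10] and the sampling estimate used in [5].

**Lemma 2.1.** Let $q$ be a quadratic function on a translate of $\mathcal B$ whose Hessian form lies between $|z|_d^2$ and $\kappa^2|z|_d^2$. Then $O(\kappa)$ sweeps halve the expected error in minimizing $q$. This remains true after adding one explicit component supported on $[N]$. It also holds for pairs $(z^+,z^-)$ with the form $|z^+|_d^2+|z^-|_d^2$.

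In our applications the initial error is $\Lambda^{O(1)}$. Hence $\tilde O(\kappa)$ sweeps give any inverse polynomial error with high probability.

## 3 A DSFM Algorithm with Sublinearly Many Sweeps

**Theorem 3.1.** For every $K\in[R]$ there is a randomized algorithm that uses
$$\tilde O\Big(N^{8/9}\sqrt{\bar\theta}\,\frac RK\Big)$$
iterations and, with probability at least $2/3$, outputs $y\in\mathcal B$ with $g(y)\le g(y^*)+\epsilon$. If $F$ is integer valued, the choice $\epsilon=1/(32N^2)$ yields an exact solution of (1).

Repeating the algorithm and keeping the best output amplifies the success probability. This section describes the ingredients, and the Supplement contains all proofs.

In Sections 3.1 and 3.2, $\mathcal K=(\mathcal B-y)/\Delta$ is the rescaled set of corrections to a current point $y\in\mathcal B$. Here $\Delta$ and $1/\Delta$ are at most $\Lambda^{O(1)}$.

### 3.1 Ordering the Elements of a Minimal Correction

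We begin with a polymatroid form of Greene's multiple exchange property [11].

**Lemma 3.2.** Let a base polytope $\mathcal P$ contain $0$ and $z$. Let $a_1,\dots,a_k$ be the positive coordinates of $z$, in any order. There are numbers $\phi_{ab}\ge0$, indexed by the pairs with $z_a>0>z_b$, such that
$$z=\sum_{a,b}\phi_{ab}(e_a-e_b).$$
Moreover, $\mathcal P$ contains every term of this sum, every *star* $\sum_b\phi_{ab}(e_a-e_b)$, and, for each $j$, the sum of the stars of $a_j,\dots,a_k$.

Call $(z',z'')\in\mathcal K\times\mathcal K$ a *minimal pair* if $\|Az'\|_1,\|Az''\|_1\le4$ and $z''$ is the only point $z\in\mathcal K\cap[z',z'']$ with $Az=Az''$. The *load* of an element $i$ is $\tau_i=\sum_r|z''_{r,i}-z'_{r,i}|$.

For graph cuts, $z''-z'$ is an acyclic flow of bounded value, and a nearly optimal potential varies little along its paths. The next lemma is a substitute for this fact for general components. Its proof uses the exchange graph of [4, 12].

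**Lemma 3.3.** For a minimal pair, $\tau_i\le8$ for all $i$. Let $X$ be a random vector with finite mean such that
$$\mathbb E\operatorname{osc}(X)\le\mathcal E,\qquad \mathbb E\max_{z\in\mathcal K\cap[z',z'']}\langle Az,X\rangle\le\mathcal E .$$
Then for every $\tau\in(0,8]$, the set $H=\{i:\tau_i\ge\tau\}$ has a deterministic ordering $i_1,i_2,\dots$ with
$$\sum_j\mathbb E|X_{i_j}-X_{i_{j+1}}|=O(\mathcal E/\tau^2).$$

This ordering is used only in the analysis.

### 3.2 Learning a Metric from Perturbed Projections

Let $\mathcal K^+$ be the product of $\mathcal K$ with the explicit base polytope $\{w\in\mathbb R^N:w([N])=0,\ \|w\|_1\le2\}$. The map $A$ and the norm $|\cdot|$ extend to this extra block.

Let $\zeta\in\mathbb R^N$ be standard Gaussian. Independently, let $\xi^+,\xi^-$ have i.i.d. centered Gaussian coordinates, scaled so that $\mathbb E(|\xi^+|^2+|\xi^-|^2)=1$. For an $N\times N$ matrix $W$ with $\|W\|\le h$, consider
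$$\min_{z^\pm\in\mathcal K^+}\ \tfrac12\|\zeta-W^\top A(z^+-z^-)\|_2^2+\tfrac{h^2}2\|A(z^++z^-)\|_2^2+\tfrac12|z^+-\xi^+|^2+\tfrac12|z^--\xi^-|^2.\tag{3}$$
The problem asks for a random demand that can be routed, approximately, in both directions.

At the optimum, put $b=W^\top A(z^+-z^-)$. For fixed $\xi^\pm$, the map $\zeta\mapsto b$ is the proximal map of a convex function. Its Jacobian $J$ therefore exists almost surely, is symmetric, and satisfies $0\preceq J\preceq I$.

**Lemma 3.4.** With high probability, $J$ can be computed exactly in $\tilde O(h)$ sweeps.

The proof uses the description of faces by ordered partitions, which also underlies the active-set method of Kumar and Bach [13].

> **Algorithm 1: Sampling a Metric and a Subspace**
>
> 1. Set $W_0=(\sqrt N/s)I$ and $T=\lceil\log_{4/3}\sqrt{2N}\rceil$.
> 2. For $t=0,\dots,T-1$, compute the Jacobian $J_t$ of (3) with $W=W_t$ and fresh noise. Set $W_{t+1}=W_t(I+J_t)^{-1/2}$.
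> 3. Set $\Sigma=s^2W_TW_T^\top$ and $d_i=N/s^2$ for all $i$. Write $D=\operatorname{diag}(d)$ and $\Sigma_d=(\Sigma^{-1}+D^{-1})^{-1}$.
> 4. While some $i$ has $(\Sigma_d)_{ii}>\nu_id_i/s$, double $d_i$.
> 5. Let $U$ be the image under $D^{1/2}$ of the span of the eigenvectors of $D^{-1/2}\Sigma D^{-1/2}$ with eigenvalue at least $1$.
> 6. For every $i$ with $d_i>N$, reset $d_i=N$ and set coordinate $i$ of all vectors in $U$ to zero. Output $(d,U)$.

Step 4 terminates because $\Sigma_d\preceq\Sigma\preceq NI$. It is a variant of the leverage score reweighting of Cohen et al. [14].

Call $x\in\mathbb R^N$ *admissible* if
$$\|x\|_\infty\le1\quad\text{and}\quad\langle Az,x\rangle\le s\,(1+|z|/\sqrt N)\ \text{ for all }z\in\mathcal K.$$
Let $\operatorname{dist}_{1/d}$ denote distance in the norm $\|\cdot\|_{2,d^{-1}}$.

**Lemma 3.5.** With exact Jacobians, Algorithm 1 outputs weights $d_i\in[N/s^2,N]$ and a subspace with $\dim U\le6h$. Furthermore:

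(a) Every fixed admissible $x$ satisfies $\mathbb E\operatorname{dist}^2_{1/d}(x,U)=\tilde O(1)$.

(b) Every minimal pair satisfies $|z''-z'|^2_{\mathbb Ed}\le\tilde O(h^2)\,(1+|z'|^2/N)$.

Part (b) is the source of the saving. The trivial choice $d_i=N$, $U=\{0\}$ also satisfies (a), but it gives $N^2$ in place of $h^2$.

### 3.3 A Level Method for Minimizers Near a Subspace

The next lemma combines Lan's accelerated level method [15] with centroid cuts. The principle that small movement within level sets yields acceleration also appears in the work of Martínez-Rubio, Bullins, Guzmán and Molina [16].

**Lemma 3.6.** Let $\Gamma=\omega+\sigma$ be a sum of convex functions on an $N$-dimensional Euclidean space, with $\sigma$ known. Suppose that an oracle, given $q$, returns an affine function $m_q$ with
$$m_q(p)\le\omega(p)\le m_q(p)+\|p-q\|^2+\Lambda^{-2}\quad\text{for all }p.$$
Suppose we are given a level $\ell$ and a subspace $U$ of dimension $\tilde O(h)$, and that some $p^*$ satisfies
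$$\Gamma(p^*)\le\ell,\qquad \|p^*\|\le\Lambda^{O(1)},\qquad \operatorname{dist}(p^*,U)=\tilde O(h).$$
Then $\tilde O(h)$ oracle calls, at points of norm $\Lambda^{O(1)}$, find $\bar p$ with $\Gamma(\bar p)\le\ell+1/100$.

### 3.4 Reducing the Optimality Gap

Call $\Psi:\mathbb R^N\to\mathbb R_{\ge0}$ *simple* if it is separable, convex and piecewise linear, with integer slopes in $[-2,2]$. The *gap* of $y\in\mathcal B$ is $\Psi(Ay)-\min_{v\in A\mathcal B}\Psi(v)$.

Suppose the gap is at most $\Delta$. Rescale so that $\Delta=1$ and $\mathcal K=\mathcal B-y$, and define
$$\Phi(v)=4\big(\Psi(Ay+v)-\Psi(Ay)\big)+\|v\|_1,\qquad\mathcal Y=\{z\in\mathcal K:\Phi(Az)\le-\tfrac12\}.$$

> **Algorithm 2: One Gap Reduction**
>
> 1. Let $\hat d$ be the coordinatewise median of the weights from $O(\log\Lambda)$ runs of Algorithm 1.
> 2. Set $z_0=0$ and $\rho=\rho_0$, for a suitable $\rho_0=\tilde O(h)$.
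> 3. While $\rho>1/(36\sqrt N)$:
>    - Assemble a subspace $U$ from $O(\log\Lambda)$ fresh runs of Algorithm 1.
>    - Apply Lemma 3.6 to the dual of the problem of projecting $z_0$ onto $\mathcal Y$ in the norm $|\cdot|_{\hat d}$.
>    - Replace $z_0$ by the resulting approximate projection, and halve $\rho$.
> 4. Output the better of $y$ and $y+z_0$.

Section G specifies Step 3 in full.

**Lemma 3.7.** Let $\Psi$ be simple, and let $y$ have gap at most $\Delta$, where $\Delta,1/\Delta\le\Lambda^{O(1)}$. In $\tilde O(h)$ sweeps, Algorithm 2 outputs a point of $\mathcal B$ with gap at most $15\Delta/16$. The failure probability can be made any fixed inverse power of $\log\Lambda$.

Theorem 3.1 follows by locating all coordinates of $v^*$ through simultaneous bisection, as in parametric minimum cut algorithms [17].

# Supplement

## A Proof of Lemma 2.1

Let $C$ be a uniformly random set of $K$ blocks, and let $\alpha$ be the probability that it contains a given block. Let $w_{[C]}$ agree with $w$ on $C$ and vanish elsewhere. Expanding the square and applying Cauchy–Schwarz gives
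$$\mathbb E(Aw_{[C]})_i^2\le\alpha\theta_i\sum_rw_{r,i}^2,$$
with or without the extra component. The Hessian form at $w_{[C]}$ therefore has expectation at most $\alpha\|w\|_*^2$, where $\|w\|_*^2=2\kappa^2\bar\theta\sum_{r,i}\nu_id_iw_{r,i}^2$.

Under this condition, Theorem 3 of [10] states that $k$ iterations of APPROX, started at $z_0$, produce a feasible point with expected error at most
$$\frac{4}{((k-1)\alpha+2)^2}\Big(q(z_0)-q(z^*)+\tfrac12\|z_0-z^*\|_*^2\Big).$$
Each iteration makes $K$ skewed projections. By strong convexity, $\frac12\|z_0-z^*\|_*^2\le2\kappa^2\bar\theta\,(q(z_0)-q(z^*))$. Hence $k=O(\kappa\sqrt{\bar\theta}/\alpha)$ iterations halve the error. For pairs, treat $(z_r^+,z_r^-)$ as one block, at twice the cost. ∎

## B Proof of Lemma 3.2

We use the following special case of Frank's feasibility theorem for submodular flows [18]. Let $G_1,G_2$ be submodular on $V$ and vanish on $\emptyset$ and $V$. Let $l\le u$. The two base polytopes have a common point in $[l,u]$ if and only if
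$$l(S\setminus T)-u(T\setminus S)\le G_1(S)+G_2(V\setminus T)\quad\text{for all }S,T\subseteq V.$$

Let $G\ge0$ be the submodular function of $\mathcal P$. We apply the theorem to $\mathcal P$ and $z-\mathcal P$. For the latter, $G_2(V\setminus T)=G(T)-z(T)$. Put $l_{a_1}=u_{a_1}=z_{a_1}$, and put $l_i=\min\{z_i,0\}$ and $u_i=0$ for $i\ne a_1$. Since $l\le z$ and $u\ge0$,
$$z(T)+l(S\setminus T)-u(T\setminus S)\le z(S\cup T)\le G(S\cup T)\le G(S)+G(T).$$
Thus there is a star $w\in\mathcal P\cap[l,u]$ with $z-w\in\mathcal P$. Repeat the argument with $z-w$ and $a_2$, and so on. The last remainder is nonpositive and has sum zero, so it vanishes.

Finally, a term $\phi_{ab}(e_a-e_b)$ is positive on a set $S$ only if $a\in S$ and $b\notin S$. Its value is then at most that of its star, and hence at most $G(S)$. ∎

## C Proof of Lemma 3.3

Put $f=z''-z'$ and $\mathcal L=z''-(\mathcal K\cap[z',z''])$. This set is a product of base polytopes $\mathcal L_r$. It contains $0$ and $f$, and it lies in $[0,f]$. By minimality, no nonzero $w\in\mathcal L$ has $Aw=0$. Also $\|Af\|_1\le8$, and the coordinates of $Af$ sum to zero.

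Put $Y=-X$. Since $|\langle Az'',X\rangle|\le2\operatorname{osc}(X)$,
$$\mathbb E\max_{w\in\mathcal L}\langle Aw,Y\rangle\le3\mathcal E.\tag{4}$$

**A topological order.** Draw an arc $a\to b$ if some $\mathcal L_r$ contains a positive multiple of $e_a-e_b$. Averaging these vectors around a directed cycle would give $w\in\mathcal L$ with $Aw=0$. This $w$ would be nonzero, because all points of $\mathcal L$ agree in sign with $f$. So there is no directed cycle, and we order $[N]$ so that every arc points forward.

By Lemma 3.2, every point of $\mathcal L_r$ is a nonnegative combination of arc vectors. In particular, $f$ gives a forward flow with divergence $Af$. The flow across any gap in the order is a prefix sum of $Af$, which is at most $4$. So each element has inflow and outflow at most $4$, and $\tau_i\le8$.

**Splitting the heavy elements.** Replace each $i\in H$ by two consecutive nodes $i^-,i^+$. Assign coordinate $(r,i)$ to $i^+$ if $f_{r,i}>0$, and to $i^-$ otherwise. Summing the relabeled polytopes $\mathcal L_r$ gives a base polytope $\mathcal P\ni0$ on the nodes. Let $G\ge0$ be its submodular function.

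All arcs still point forward, so $G(Z)=0$ for every suffix $Z$. Give both copies of $i$ the value $Y_i$. Then (4) says that $\mathbb E\hat G(Y)\le3\mathcal E$.

Let $\bar Y=\mathbb EY$. Apply Lemma 3.2 to the image of $f$ in $\mathcal P$, listing its positive coordinates by increasing $\bar Y$. The resulting flow $\phi$ points forward, since every star is nonpositive on suffixes. It carries at most $4$ across the gap between any two consecutive elements.

For $S=\{\bar Y>t\}$, the sum of the stars centered in $S$ lies in $\mathcal P$. Hence $\sum_{a\in S,b\notin S}\phi_{ab}\le G(S)$. Integrating over $t$ and applying Jensen's inequality,
$$\sum_{a,b}\phi_{ab}(\bar Y_a-\bar Y_b)_+\le\hat G(\bar Y)\le3\mathcal E .$$
The sum without positive parts equals $\langle Af,\bar Y\rangle\ge-4\mathcal E$. Therefore
$$\sum_{a,b}\phi_{ab}|\bar Y_a-\bar Y_b|\le10\mathcal E.\tag{5}$$

**Intervals with small overlap.** The node $i^+$ sends $(\tau_i+(Af)_i)/2$ units. Call $i\in H$ a *root* if less than $\tau/4$ of this reaches nodes $j^-$ with $j\in H$. The unsplit nodes receive at most $4$ units in total, and $\|Af\|_1/2\le4$. So there are at most $32/\tau$ roots.

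For a non-root $i$, consider its flow to the nodes $j^-$. Let $I_i$ be the interval of nodes from $i^+$ to the median destination of this flow. At least $\tau/8$ of the flow ends inside $I_i$, and at least $\tau/8$ ends at or after the last node of $I_i$. Each gap carries at most $4$, so every node lies in at most $1+32/\tau$ intervals. The intervals can thus be partitioned into $O(1/\tau)$ families, each consisting of disjoint intervals.

Write an interval as $Z'\setminus Z$, where $Z\subset Z'$ are suffixes. For any set $S$ of nodes, submodularity and $G(Z)=0$ give
$$0\le G\big(Z\cup(S\cap Z')\big)\le G(S\cap Z')-G(S\cap Z).\tag{6}$$
If the interval is $I_i$ and $i^+\in S$, the star of $i^+$ has value $\sum_{b\in I_i\setminus S}\phi_{i^+b}$ on $Z\cup(S\cap Z')$. Sum (6) over the intervals of one family and the spaces between them. The right side telescopes, so within one family
$$\sum_{i:\,i^+\in S}\ \sum_{b\in I_i\setminus S}\phi_{i^+b}\le G(S).$$
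Now integrate over the level sets of $Y$, add the families and take expectations:
$$\sum_i\sum_{b\in I_i}\phi_{i^+b}\,\mathbb E(Y_i-Y_b)_+=O(\mathcal E/\tau).$$
We have $\mathbb E|Y_i-Y_b|\le2\mathbb E(Y_i-Y_b)_++|\bar Y_i-\bar Y_b|$. By (5), the last bound therefore also holds with absolute values in place of positive parts.

**The ordering.** For each non-root $i$, choose as its parent the $j\in H$ with $j^-\in I_i$ that minimizes $\mathbb E|X_i-X_j|$. The candidates receive at least $\tau/8$ from $i^+$. So the parent edges have total length $O(\mathcal E/\tau^2)$ in the pseudometric $\mathbb E|X_i-X_j|$.

Parents come later in the order, so these edges form a forest. Join its roots by at most $32/\tau$ edges, each of length at most $\mathcal E$. A depth-first traversal of the resulting tree gives the required ordering. ∎

## D Proof of Lemma 3.4

The set $\mathcal Q=\mathcal K^+\times\mathcal K^+$ is a base polytope in some $\mathbb R^n$ with $n\le\Lambda^{O(1)}$. Problem (3) has the form
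$$\min_{z\in\mathcal Q}\ \tfrac12z^\top\Theta z-\langle a,z\rangle,\qquad I\preceq\Theta\preceq\Lambda^{O(1)}I.$$
The vector $a$ is a known linear function of $(\zeta,\xi^+,\xi^-)$. Because of $\xi^\pm$, its covariance has all eigenvalues between $\Lambda^{-O(1)}$ and $\Lambda^{O(1)}$. The solution $z$ is characterized by $a=\Theta z+c$, where $z$ maximizes $\langle c,\cdot\rangle$ over $\mathcal Q$. Both $z$ and $c$ are $\Lambda^{O(1)}$-Lipschitz functions of $a$.

**Cells.** For an ordered partition $\pi$ of the coordinates, define:

- the face $\mathcal F_\pi$ of $\mathcal Q$ on which all prefixes of $\pi$ are tight;
- the cone $\mathcal C_\pi$ of vectors that are constant on parts and nonincreasing along $\pi$;
- the space $E_\pi$ of vectors that sum to zero on each part.

The polyhedra $\Theta\mathcal F_\pi+\mathcal C_\pi$ cover $\mathbb R^n$, and hence so do the full-dimensional ones. We call the latter *cells*.

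Since $\mathbb R^n=\Theta E_\pi\oplus E_\pi^\perp$, the face of a cell has direction space $E_\pi$. In the interior of the cell, $\pi$ is the partition of $c$ into level sets, and $z$ minimizes the quadratic over a fixed translate of $E_\pi$. Thus $\pi$ determines $J$ by linear algebra.

**The point $a$ is far from all cell boundaries.** Call a facet of a cell a *wall* if $c$ takes the same value on two consecutive parts there. Each cell has fewer than $n$ walls. A boundary point of a cell lies in at least two cells, whereas $c$ lies in the relative interior of only one cone. So every boundary point lies on a wall of some cell.

Consider a wall $c_i=c_j$, and let $S$ be the prefix that contains $i$ but not $j$. Translating the wall by $t\mathbf 1_S$, with $t\ge0$, keeps it in its cell and raises $c_i-c_j$ by $t$. By the Lipschitz bound, the component of $\mathbf 1_S$ normal to the wall is at least $\Lambda^{-O(1)}$.

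Except with probability $\Lambda^{-3}$, the point $a$ lies in a ball of radius $\Lambda^{O(1)}$. On twice this ball, the logarithm of its density is $\Lambda^{O(1)}$-Lipschitz. Translating by inverse polynomial amounts shows that the integral of the density over a wall, within this region, is at most $\Lambda^{O(1)}$ times the probability of its cell. The total over all walls is therefore $\Lambda^{O(1)}$.

It follows that one of the $2n$ segments from $a$ to $a\pm\eta e_k$ meets a wall with probability at most $\Lambda^{O(1)}\eta+\Lambda^{-3}$. If none does, convexity shows that the ball of radius $\eta/\sqrt n$ around $a$ lies in the interior of one cell. We take $\eta$ to be a sufficiently small inverse polynomial.

**Reading off $\pi$.** Apply Lemma 2.1, with $\kappa=O(h)$, to obtain an approximate solution $\tilde z$. With two more projections per component, compute
$$z_1=\Pi_{\mathcal Q}\big(a-(\Theta-I)\tilde z\big),\qquad c_1=a-(\Theta-I)\tilde z-z_1 .$$
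Then $(z_1,c_1)$ is the exact optimal pair for $a_1=a+(\Theta-I)(z_1-\tilde z)$. The solution $z$ is a fixed point of the Lipschitz map $\tilde z\mapsto z_1$, so $\|a_1-a\|_2\le\Lambda^{O(1)}\|\tilde z-z\|_2$. Inverse polynomial accuracy puts $a_1$ in the interior of the same cell as $a$. The level sets of $c_1$ then give $\pi$. ∎

## E Proof of Lemma 3.5

We use Stein's identity [19]: for Lipschitz $b$ and fixed $v$,
$$\mathbb E\,v^\top(\partial b/\partial\zeta)v=\mathbb E\langle v,\zeta\rangle\langle v,b\rangle .$$

### E.1 One Perturbed Problem

Let $Q=\|\zeta\|_2^2+|\xi^+|^2+|\xi^-|^2$, so that $\mathbb EQ\le2N$. Put $u=\zeta-b$. Comparing the optimum of (3) with $z^\pm=0$ gives
$$\|u\|_2^2\le Q,\qquad h^2\|A(z^++z^-)\|_2^2\le Q,\qquad|z^\pm|\le2\sqrt Q.\tag{7}$$

Define $x^\pm=\pm Wu-h^2A(z^++z^-)$. The substitution $(\zeta,\xi^+,\xi^-)\mapsto(-\zeta,\xi^-,\xi^+)$ exchanges these two vectors, so they have the same law.

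Let $(\cdot,\cdot)$ be the inner product of $|\cdot|$. For $w^\pm\in\mathcal K^+$, optimality gives
$$\langle A(w^\pm-z^\pm),x^\pm\rangle\le(z^\pm-\xi^\pm,w^\pm-z^\pm)\le\tfrac14|w^\pm-\xi^\pm|^2.$$
Add these two inequalities for $w^+=w$ and $w^-=0$. Since $\langle Az^+,x^+\rangle+\langle Az^-,x^-\rangle\le\langle b,u\rangle\le\frac14\|\zeta\|_2^2$, we obtain
$$\langle Aw,x^+\rangle\le Q+|w|^2\quad\text{for all }w\in\mathcal K^+.\tag{8}$$
Taking $w=e_i-e_j$ in the extra block shows that $\operatorname{osc}(x^+)\le Q+5N$.

### E.2 The Dimension Bound and Part (a)

Let $x$ be admissible. The extra block has $\ell_1$ norm at most $2$, so (7) gives
$$\langle Az^\pm,x\rangle\le O(s)\big(1+\sqrt{Q/N}\big),\qquad|\langle A(z^++z^-),x\rangle|\le s\sqrt{Q/N}.$$
Together these bound $\langle A(z^+-z^-),x\rangle$ on both sides. Its second moment is therefore $O(s^2)$.

Put $v_t=W_t^{-1}x$ and condition on $W_t$. Since $\langle v_t,b\rangle=\langle A(z^+-z^-),x\rangle$, Stein's identity and Cauchy–Schwarz give $\mathbb E\,v_t^\top J_tv_t=O(s)\|v_t\|_2$. Hence
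$$\mathbb E\|v_{t+1}\|_2^2=\|v_t\|_2^2+\mathbb E\,v_t^\top J_tv_t\le\big(\|v_t\|_2+O(s)\big)^2 .$$
As $\|v_0\|_2\le s$, Minkowski's inequality yields $\mathbb E\|v_T\|_2^2=\tilde O(s^2)$. Equivalently, $\mathbb E\,x^\top\Sigma^{-1}x=\tilde O(1)$.

After Step 4, the eigenvalues $\lambda_j$ of $D^{-1/2}\Sigma D^{-1/2}$ satisfy
$$\sum_j\frac{\lambda_j}{1+\lambda_j}=\sum_i\frac{(\Sigma_d)_{ii}}{d_i}\le\sum_i\frac{\nu_i}s\le3h.$$
So $\dim U\le6h$. After Step 5 we have $\operatorname{dist}^2_{1/d}(x,U)\le x^\top\Sigma^{-1}x$. Step 6 adds at most $\|x\|_2^2/N\le1$ to the squared distance. This proves (a).

### E.3 Part (b)

**The rows of $W_t$ contract.** Fix $i,j$, put $a_t=W_t^\top(e_i-e_j)$, and condition on $W_t$. Since $(I+J_t)^{-1}\preceq\frac12I+\frac12(I-J_t)$, Stein's identity gives
$$\mathbb E\|a_{t+1}\|_2^2\le\tfrac12\|a_t\|_2^2+\tfrac12\mathbb E\langle a_t,\zeta\rangle\langle a_t,u\rangle .$$
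We have $Wu=(x^+-x^-)/2$, so $\mathbb E|\langle a_t,u\rangle|\le\mathbb E|x_i^+-x_j^+|$.

Split the last expectation in the display according to whether $|\langle a_t,\zeta\rangle|\le C\sqrt{\log\Lambda}\,\|a_t\|_2$. For a large constant $C$, Cauchy–Schwarz and (7) bound the tail contribution by $\|a_t\|_2^2/8$. Thus
$$\mathbb E\|a_{t+1}\|_2^2\le\tfrac9{16}\|a_t\|_2^2+\tilde O(1)\,\|a_t\|_2\,\mathbb E|x_i^+-x_j^+| .$$
Taking square roots gives $\mathbb E\|a_{t+1}\|_2\le\frac34\|a_t\|_2+\tilde O(1)\,\mathbb E|x_i^+-x_j^+|$.

Let $X$ be the vector $x^+$ from a uniformly random round $t$ of Step 2. Define the metric $\delta(i,j)=s\|W_T^\top(e_i-e_j)\|_2$. By the choice of $T$,
$$\mathbb E\,\delta(i,j)\le s+\tilde O(s)\,\mathbb E|X_i-X_j|.\tag{9}$$

**Applying Lemma 3.3.** Fix a minimal pair. Its loads are at most $8$, so $|z|\le|z'|+O(\sqrt N)$ on $[z',z'']$. By (8), Lemma 3.3 applies to $X$ with $\mathcal E=C'(N+|z'|^2)$ for a constant $C'$. For each $\tau\in(0,8]$, (9) then gives a deterministic ordering of $H=\{i:\tau_i\ge\tau\}$ whose expected total $\delta$-length is $\tilde O(s\mathcal E/\tau^2)$.

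**Bounding the weights on $H$.** The matrix $\Sigma_d$ is monotone in $d$ and is dominated by both $\Sigma$ and $D$. If $\nu_i\ge s$, then $d_i$ is never doubled. Considering the last doubling of $d_i$, if there is one, shows that after Step 4
$$\nu_id_i\le\nu_iN/s^2+2s(\Sigma_d)_{ii}.\tag{10}$$

Fix a power of two $\nu<s$, and keep only the elements of $H$ with $\nu_i=\nu$. This does not increase the length of the ordering. Cut the ordering into consecutive segments of $m=\lceil4s/\nu\rceil\le5s/\nu$ elements.

Let $C$ be a full segment, of $\delta$-length $\delta_C$. Let $I_C$ project onto its coordinates, and let $P_C$ project onto $\mathbf 1_C$. Then
$$\sum_{i\in C}(\Sigma_d)_{ii}\le\operatorname{tr}(P_CD)+\operatorname{tr}\big((I_C-P_C)\Sigma\big)\le\frac1m\sum_{i\in C}d_i+m\delta_C^2 .$$
The last step holds because each of the $m$ rows of $sW_T$ indexed by $C$ is within $\delta_C$ of their mean. Substitute this into (10) and use $2s/m\le\nu/2$:
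$$\sum_{i\in C}\nu d_i\le2\nu mN/s^2+4sm\delta_C^2 .$$
After Step 6 the left side is also at most $\nu mN$. A minimum is at most the geometric mean, so the final weights satisfy
$$\sum_{i\in C}\nu d_i\le2\nu mN/s^2+\min\{\nu mN,\,4sm\delta_C^2\}\le2\nu mN/s^2+10s^{3/2}\sqrt N\,\delta_C .$$
An incomplete last segment contributes at most $5sN$. Summing over all segments and the $O(\log\Lambda)$ values of $\nu$,
$$\tau^2\,\mathbb E\sum_{i\in H}\nu_id_i\le\tilde O\big(h^2+s^{5/2}\sqrt N\,\mathcal E\big)=\tilde O(h^2)\big(1+|z'|^2/N\big).$$
Here we used $s^{5/2}N^{3/2}=h^2$, which is the equation that determines $s=N^{1/9}$.

Finally, $|z''-z'|_d^2\le2\sum_i\nu_id_i\tau_i^2$. Sum the preceding estimate over the dyadic ranges of loads between $1/N$ and $8$. Loads below $1/N$ contribute $O(1)$. This proves (b). ∎

## F Proof of Lemma 3.6

Put $\beta=\sqrt h/\log\Lambda$, and choose $L=\Lambda^{O(1)}$ with $L\ge\max\{\|p^*\|,\beta\}$. Let $\gamma_0$ be the centered Gaussian measure with variance $L^2$ on $U$ and $\beta^2$ on $U^\perp$.

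We maintain a convex set $\Omega$, a point $\bar p$ and a counter $t$. Initially $\Omega$ is the ball of radius $4L\sqrt N$, $\bar p=0$ and $t=1$.

In each step, let $c$ be the $\gamma_0$-centroid of $\Omega$, and put $\alpha=2/(t+1)$. Query the oracle at $q=(1-\alpha)\bar p+\alpha c$. Let $c'$ be the point nearest to $c$ in the convex set $\{m_q+\sigma\le\ell\}$, which contains $p^*$.

- If $\|c'-c\|\le\sqrt h$, *accept*: replace $\bar p$ by $(1-\alpha)\bar p+\alpha c'$ and increase $t$ by one.
- Otherwise, *cut*: intersect $\Omega$ with $\{p:\langle p-c,c'-c\rangle\ge0\}$.

**Accepted steps.** The new point is within $\alpha\sqrt h$ of $q$. Convexity of $m_q+\sigma$ gives
$$\Gamma(\bar p_{\rm new})-\ell\le(1-\alpha)\big(\Gamma(\bar p)-\ell\big)+\alpha^2h+\Lambda^{-2}.$$
Multiply by $t(t+1)$ and sum. After $t$ accepted steps, $\Gamma(\bar p)-\ell\le4h/t+t\Lambda^{-2}$. So $\lceil800h\rceil$ accepted steps suffice.

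**Cuts.** A halfspace through the centroid of a log-concave probability measure has mass at most $1-1/e$ (Grünbaum's inequality; see [20]). Each cut therefore multiplies $\gamma_0(\Omega)$ by at most $1-1/e$.

On the other hand, $p^*$ lies in every retained halfspace, at distance more than $\sqrt h$ from its boundary. Let $\gamma_1$ be the Gaussian measure with mean $p^*$ and covariance $\beta^2I$. Initially $\gamma_1(\Omega)\ge8/9$, and each cut removes mass at most $\exp(-\frac12\log^2\Lambda)$. So $\gamma_1(\Omega)\ge1/2$ during the first $\Lambda^2$ cuts.

The relative entropy satisfies
$$\mathrm{KL}(\gamma_1\|\gamma_0)\le\dim U\cdot\log\frac L\beta+\frac12+\frac{\operatorname{dist}^2(p^*,U)}{2\beta^2}=\tilde O(h).$$
By data processing, $\gamma_1(\Omega)\ge1/2$ implies $\log(1/\gamma_0(\Omega))\le2\,\mathrm{KL}(\gamma_1\|\gamma_0)+2\log2$. Hence there are only $\tilde O(h)<\Lambda^2$ cuts. ∎

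## G Proof of Lemma 3.7

Rescale so that $\Delta=1$, and let $\gamma$ be the gap of $y$. Every subroutine is stopped if it exceeds its stated budget or meets an empty level set. If $\gamma<1/2$, Step 4 already gives the conclusion. So assume $\gamma\in[1/2,1]$.

**Proximity.** Let $v'$ be a minimizer of $\Psi$ over $A\mathcal B$ that is nearest to $Ay$ in $\ell_1$. Lemma 3.2 writes
$$Ay-v'=\sum_{a,b}\phi_{ab}(e_a-e_b)$$
without cancellation, where every direction that occurs is feasible at $v'$. The derivative of $\Psi$ at $v'$ in each such direction is a nonnegative integer. It is nonzero, since otherwise a small step would give a nearer minimizer. By separability and convexity, $\gamma\ge\sum\phi_{ab}=\frac12\|Ay-v'\|_1$. Consequently
$$\min_{z\in\mathcal K}\Phi(Az)\le-4\gamma+2\gamma\le-1.$$

Moreover, every $z\in\mathcal K$ with $\Phi(Az)\le0$ has $\|Az\|_1\le4$. Hence any such point $z'$ forms a minimal pair with an $\ell_1$-nearest minimizer $z''$ of $\Phi(A\,\cdot)$ over $\mathcal K$.

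**The metric.** Let $d$ be the output of an independent run of Algorithm 1. By a Chernoff bound, with high probability the medians satisfy
$$\Pr[d_i\le\hat d_i]\ge\tfrac14,\qquad\Pr[d_i\ge\hat d_i]\ge\tfrac14\qquad\text{for all }i.$$
The second inequality gives $\hat d\le4\,\mathbb Ed$. So the bound of Lemma 3.5(b) holds for $\hat d$, for all minimal pairs at once. Taking $z'=0$ gives an explicit $\rho_0=\tilde O(h)$ that bounds the $|\cdot|_{\hat d}$-distance from $0$ to $\mathcal Y$.

Let $z'$ be the projection of the current point $z_0$ onto $\mathcal Y$. We maintain the invariant $|z'-z_0|_{\hat d}\le\rho$ by finding a point of $\mathcal K$ within $\rho/2$ of $z'$. Summing over the earlier passes gives $|z'|_{\hat d}\le3\rho_0$. Since $\hat d_i\ge N/s^2$, it follows that $|z'|=\tilde O(\sqrt N)$.

**The multiplier is admissible after scaling.** The optimality conditions give $\lambda\ge0$ and $p^*\in-\lambda\,\partial\Phi(Az')$ such that
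$$\langle A(z-z'),p^*\rangle\le(z'-z_0,z-z')_{\hat d}\le\rho\,|z-z'|_{\hat d}\quad\text{for all }z\in\mathcal K.\tag{11}$$
Here $\Phi(Az')=-1/2$ if $\lambda>0$. Take $z=z''$, the partner of $z'$ in a minimal pair as above. The left side is then at least $\lambda/2$, and the right side is $\tilde O(h\rho)$. The slopes of $\Phi$ lie in $[-9,9]$, so $\|p^*\|_\infty=\tilde O(h\rho)$.

Since $\hat d_i\le N$, (11) also gives
$$\langle Az,p^*\rangle\le4\|p^*\|_\infty+\rho\sqrt N(|z|+|z'|)\le\tilde O(h\rho)\cdot s\,(1+|z|/\sqrt N).$$
So $p^*$ is $\tilde O(h\rho)$ times an admissible vector. It is determined before the fresh runs in Step 3.

**The subspace.** Let $(d^{(j)},U^{(j)})$ be the outputs of the fresh runs. With high probability, every element $i$ can be assigned to a run $j$ with $d_i^{(j)}\le\hat d_i$. Project each $U^{(j)}$ onto its assigned coordinates, and let $U$ be the sum of the resulting spaces. Then $\dim U=\tilde O(h)$ and
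$$\operatorname{dist}^2_{1/\hat d}(p^*,U)\le\sum_j\operatorname{dist}^2_{1/d^{(j)}}(p^*,U^{(j)}).$$
By Lemma 3.5(a) and Markov's inequality, the right side is $\tilde O(h^2\rho^2)$, except with any prescribed inverse polylogarithmic probability.

**The dual problem.** Let $\Gamma=\omega+\sigma$, where
$$\omega(p)=\max_{z\in\mathcal K}\Big\{\langle Az,p\rangle-\tfrac12|z-z_0|_{\hat d}^2\Big\},\qquad\sigma(p)=\max_{v:\,\Phi(v)\le-1/2}\langle v,-p\rangle .$$
The function $\sigma$ is explicit, and it is finite because $\Psi\ge0$. Let $z(p)$ attain the first maximum. Strong concavity and $\sigma(p)\ge-\langle Az',p\rangle$ give
$$\Gamma(p)\ge-\tfrac12|z'-z_0|_{\hat d}^2+\tfrac12|z(p)-z'|_{\hat d}^2 .\tag{12}$$
By (11), $z(p^*)=z'$. By the subgradient inequality, $\sigma(p^*)=-\langle Az',p^*\rangle$. So $p^*$ minimizes $\Gamma$, and $\min\Gamma=-\frac12|z'-z_0|_{\hat d}^2\in[-\rho^2/2,0]$.

Equip the dual space with the norm $\|\cdot\|=\|\cdot\|_{2,\hat d^{-1}}$. Since $\langle Az,p\rangle\le|z|_{\hat d}\|p\|$, the function $\omega$ is $1$-smooth.

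Given $q$, Lemma 2.1 with $\kappa=1$ finds in $\tilde O(1)$ sweeps a point $\tilde z\in\mathcal K$ that attains $\omega(q)$ up to an inverse polynomial error $\eta$. Then $|\tilde z-z(q)|_{\hat d}^2\le2\eta$. The affine function $m_q(p)=\langle A\tilde z,p\rangle-\frac12|\tilde z-z_0|_{\hat d}^2$ therefore satisfies
$$m_q(p)\le\omega(p)\le m_q(p)+\|p-q\|^2+2\eta .$$

Apply Lemma 3.6 to $p\mapsto\Gamma(\rho p)/\rho^2$ at each of the levels $0,-\frac1{100},\dots,-\frac12$. One of these levels is at most $1/100$ above the minimum. Use the oracle to estimate $\Gamma$ at each output, and keep the best one, $\bar p$. It satisfies $\Gamma(\bar p)\le\min\Gamma+\rho^2/32$.

By (12), $z(\bar p)$ is within $\rho/4$ of $z'$. So its computed approximation is within $\rho/2$ of $z'$. This maintains the invariant at a cost of $\tilde O(h)$ sweeps.

**Conclusion.** After $O(\log\Lambda)$ passes, $Az_0$ is within $\sqrt N\rho\le1/36$ of $A\mathcal Y$ in $\ell_1$. Hence $\Phi(Az_0)\le-1/4$, and so $\Psi(A(y+z_0))\le\Psi(Ay)-1/16$. A union bound over the subroutine calls gives the stated failure probability. ∎

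## H Proof of Theorem 3.1

For a simple function, every point of $\mathcal B$ has gap at most $4M$. Repeating Lemma 3.7 therefore reaches any inverse polynomial gap in $\tilde O(h)$ sweeps.

The same holds on the face of $\mathcal B$ on which the prefixes of a given ordered partition are tight in every block. To see this, let $k_i$ be the index of the part that contains $i$. To project $a$ onto the corresponding face of $\mathcal B_r$, compute
$$y_r=\Pi_{\mathcal B_r,w}\big((a_i-Ck_i/w_i)_i\big),\qquad C>2\|w\|_\infty(\|a\|_\infty+M).$$
The normal vector at $y_r$ has coordinates $w_i(a_i-y_{r,i})-Ck_i$. The prefixes are among its upper level sets, so $y_r$ lies on the face. The added linear term is constant on the face, so $y_r$ is the desired projection.

**Bisection.** Let $\eta_0$ be the largest number of the form $4M/2^j$ that is at most $\epsilon/(2MN)$, and put $\eta=\eta_0/(100N)$. Divide $[-2M,2M]$ into intervals of length $\eta_0$, and shift this grid by a uniformly random amount in $[0,\eta_0]$. With probability at least $49/50$, no $v_i^*$ is within $\eta$ of a grid point. Assume this event.

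Suppose that at some depth of the bisection we know the interval that contains each $v_i^*$. Let $t_i$ be its midpoint. We must find $S=\{i:v_i^*<t_i\}$.

The known intervals define an ordered partition whose prefixes are lower level sets of $v^*$. Every lower level set is tight for every block of $y^*$, since $y_r^*$ maximizes $\langle-v^*,\cdot\rangle$ over $\mathcal B_r$. So $y^*$ lies on the face $\mathcal B'$ of this partition.

For each part $I$, the union of $S\cap I$ with the preceding parts is also a lower level set of $v^*$. Hence every $v\in A\mathcal B'$ has $v(S\cap I)\le v^*(S\cap I)$. Summing over the parts gives $v(S)\le v^*(S)$.

Consider the simple function
$$\Psi(v)=\sum_i\big[(t_i-\eta-v_i)_++(t_i+\eta-v_i)_+\big].$$
For each of the vectors $t'=t\pm\eta\mathbf 1$,
$$\sum_i(t_i'-v_i)_+=t'(S)-v(S)+\sum_{i\in S}(v_i-t_i')_++\sum_{i\notin S}(t_i'-v_i)_+,$$
and the last two sums vanish at $v^*$. Thus, on $A\mathcal B'$,
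$$\Psi(v)-\Psi(v^*)\ge\sum_{i\in S}(v_i-t_i+\eta)_++\sum_{i\notin S}(t_i+\eta-v_i)_+ .$$
Any point with gap less than $\eta$ therefore reveals $S=\{i:v_i<t_i\}$.

**The output.** After $O(\log\Lambda)$ bisections, we know a vector $\hat v$ with $\|\hat v-v^*\|_\infty\le\eta_0/2$. Minimize the simple function $\|v-\hat v\|_1$ over $A\mathcal B$ to gap $\eta_0$. The resulting $y\in\mathcal B$ has $\|Ay-v^*\|_1\le2N\eta_0$, and so
$$g(y)-g(y^*)\le M\|Ay-v^*\|_1\le\epsilon .$$
We have applied Lemma 3.7 $O(\log^2\Lambda)$ times, so the total failure probability can be kept below $1/3$. The total cost is $\tilde O(h)$ sweeps, which is $\tilde O(N^{8/9}\sqrt{\bar\theta}R/K)$ iterations.

Finally, suppose that $F$ is integer valued. The lower level sets of $v^*$ are tight, so each $v_i^*$ is a fraction with denominator at most $N$. Also $\frac12\|Ay-v^*\|_2^2\le g(y)-g(y^*)$. With $\epsilon=1/(32N^2)$, this gives $\|Ay-v^*\|_\infty\le1/(4N)$. Hence $\{i:(Ay)_i<-1/(2N)\}=\{i:v_i^*<0\}$, and this set solves (1). ∎
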